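# Observer-Based Tracking under Intermittent Communication and Arbitrary Rooted Switching: Heterogeneous Coupling Reduces the Network to a Single Follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines what heterogeneous coupling gains can achieve in leader-following tracking with intermittent communication. The agents are globally Lipschitz, their observers converge exponentially, the feedback satisfies $KB=I$, and the topology switches without dwell time among digraphs rooted at the leader. First, explicit gains are constructed that nearly diagonalize the switched coupling. Second, it is proved that these gains give the network the exponential estimates of a single follower with arbitrary large gain, up to an arbitrarily small loss in the exponent. For balanced topologies with unbounded weights, the single-follower condition is also necessary. Then the least ratio between the largest and smallest constant gains is determined for a family of unstable second-order agents with fixed $K$, on explicit intervals of communication rates. For balanced topologies it is exponential in the tree-depth of the link graph, up to a factor $N$, the number of followers. For unweighted digraphs it is $\exp\Theta(N^2\ln N)$. Finally, an agent is given that tracks at rate $0.051$ with heterogeneous gains, while equal gains need rate $0.99$ on large switching digraphs.

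## I. Introduction

The communication rate of a multi-agent system (MAS) is the fraction of time during which its agents can exchange information. A basic question in coordinated tracking is how small this rate may be, and how much of the requirement is caused by the network rather than by the agents.

Wen et al. obtained a sufficient rate for linear agents from a quadratic Lyapunov function [2]. Lipschitz agents on switching digraphs were treated under a dwell time in [3]. Zhang, Jiang and Wang [1] combined observers, switching digraphs and intermittent communication, and gave each follower its own coupling gain. They stated a sufficient rate and extended it to intervals in which only the leader is lost. Their Lyapunov function changes with the topology and its jumps are not estimated, so only their framework is used here.

More recently, unstable agents were treated on jointly connected undirected graphs with a dwell time [4], and under random link failures by discarding neighbors that the leader cannot reach [5]. Those works allow weaker connectivity than this one. Their conditions are sufficient and depend on the network. In the other direction, a low excitation rate limits linear feedback even for one planar system [6].

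For a fixed graph, the master stability function [7] reduces the linearized network to one agent. The Fisher–Fuller theorem [8] shows that node gains on separated scales can make the coupling spectrum real and positive; see [9] for diagonal scaling in networks. The idea of separated scales comes from there. Eigenvalue arguments, however, do not survive switching. This leaves two questions about the framework of [1]: can heterogeneous gains remove the effect of a switching network, and how unequal must they be?

The contributions are as follows.

1. For Lipschitz agents with convergent observers, $KB=I$ and rooted topologies, explicit gains reduce the network to one follower under arbitrary switching. For weighted balanced topologies the reduction is exact (Theorem 1).
2. Two of the three designs also cover the three-interval mode of [1] (Corollary 1).
3. For a second-order family on weighted balanced topologies, the optimal rate is found. It is strictly below the quadratic threshold. Between the two, the necessary spread of the gains is governed by tree-depth (Theorem 2).
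4. For the same family on unweighted digraphs, the corresponding spread is $\exp\Theta(N^2\ln N)$ (Theorem 3).

## II. Graph Theory and Problem Formulation

### A. Graph Theory

The leader is node $0$ and the followers are $1,\dots,N$, with $N\ge2$. A *topology* is a set of weights $a_{ij}\in\{0\}\cup[1,\infty)$ for $i\ge1$, $j\ge0$, with $a_{ii}=0$. Follower $i$ *hears* $j$ if $a_{ij}>0$. Define $H\in\mathbb R^{N\times N}$ by $H_{ii}=\sum_{j\ge0}a_{ij}$ and $H_{ij}=-a_{ij}$ for $j\ne i$.

A topology is *rooted* if it contains a directed spanning tree rooted at $0$. It is *balanced* if $\sum_{j\ge1}a_{ij}=\sum_{j\ge1}a_{ji}$ for all $i$. It *lies on* an undirected graph $U$ on the followers, the *link graph*, if followers hear each other only along edges of $U$. Links from the leader are unrestricted.

An *elimination forest* of $U$ is a rooted forest on the followers in which every edge of $U$ joins a node to one of its ancestors. Let $h_i$ be the depth of $i$, roots having depth $1$, and let $N_i$ be the size of the subtree at $i$. The *tree-depth* $\operatorname{td}(U)$ is the least possible value of $\max_i h_i$ [10]. We fix a forest attaining it.

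Three settings are considered for the coupling gains $\Gamma=\operatorname{diag}(\Gamma_i)>0$.

- **(N1)** All rooted balanced topologies on $U$ are admissible, and $\Gamma$ is constant.
- **(N2)** All rooted topologies on $U$ are admissible, and $\Gamma$ may depend on the current topology, as in [1].
- **(N3)** All rooted topologies with weights in $\{0,1\}$ are admissible, and $\Gamma$ is constant.

Switching is piecewise constant and otherwise arbitrary. The *spread* of constant gains is $S=\max_i\Gamma_i/\min_i\Gamma_i$.

### B. Problem Formulation

The agents are
$$\dot x_i=Ax_i+Bu_i+f(x_i),\qquad y_i=Cx_i,\qquad i=0,\dots,N,\tag{1}$$
with $x_i\in\mathbb R^n$ and $u_0=0$.

*Assumption 1:* $f$ is continuously differentiable and globally Lipschitz.

*Assumption 2:* The feedback matrix $K$ satisfies $KB=I$.

For one input this only normalizes $KB>0$. Put $D=BK$ and $\Pi=I-D$. These are complementary projections, and $|\cdot|$ denotes a Euclidean norm that makes them orthogonal. Let $\ell$ be a Lipschitz constant of $Ax+f(x)$.

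A *schedule* is a piecewise constant function $\alpha(t)\in\{0,1\}$ that equals $1$ during communication. Write $T(s,t)=\int_s^t\alpha$. The schedule *has rate* $\rho$ if, for some $T_0$, one has $T(s,t)\ge\rho(t-s)-T_0$ for all $t\ge s\ge0$. This includes periodic schedules of any period with duty ratio at least $\rho$.

*Definition 1:* A protocol *tolerates rate* $\rho$ if every $x_i-x_0$ tends to zero exponentially, for every initial state, every admissible switching and every schedule of rate $\rho$.

The following facts are standard [11].

*Lemma 1:* Let $G(t)$ be locally bounded, with nonpositive off-diagonal entries and $G\mathbf1\ge0$. The transition matrix of $\dot v=-Gv$ satisfies $P(t,s)\ge0$ and $P(t,s)\mathbf1\le\mathbf1$. In particular, supersolutions dominate solutions. For a rooted topology, $H$ is invertible and $H^{-1}\ge0$.

## III. Stability Analysis

### A. Reduction to a Single Follower

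Each follower uses an observer and a protocol of the form proposed in [1]:
$$\dot{\hat x}_i=A\hat x_i+Bu_i+f(\hat x_i)+\bar G(C\hat x_i-y_i),\tag{2}$$
$$u_i=\alpha(t)\,\Gamma_iK\sum_{j=0}^Na_{ij}(t)(\hat x_j-\hat x_i),\qquad \hat x_0=x_0.\tag{3}$$

*Assumption 3:* The errors $\Psi_i=\hat x_i-x_i$ tend to zero exponentially, uniformly in the inputs and initial data.

Define $e_i=\hat x_i-x_0$, $G=\alpha\Gamma H$ and $\varphi(t,x)=Ax+f(x_0(t)+x)-f(x_0(t))$. Then
$$\dot e_i=\varphi(t,e_i)-\sum_{j\ge1}G_{ij}De_j+\bar GC\Psi_i .\tag{4}$$
A single follower that hears only the leader, with gain $g(t)$, has the error equation
$$\dot x=\varphi(t,x)-g(t)Dx.\tag{5}$$

*Definition 2:* Let $\mathcal A$ be a set of schedules, $a\in\mathbb R$ and $b\ge0$. The single follower has the *growth pair* $(a,b)$ on $\mathcal A$ if there are $\kappa>0$ and $C_0\ge1$ such that
$$|x(t)|\le C_0e^{a(t-s)-bT(s,t)}|x(s)|,\qquad t\ge s\ge0,\tag{6}$$
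for all leader trajectories, all $\alpha\in\mathcal A$ and all locally bounded measurable $g\ge\kappa\alpha$.

The gains are designed as follows. Given $0<\varepsilon\le1/7$, put $\gamma=25/\varepsilon^2$, $m_i=N_i\gamma^{-h_i}$ and $\vartheta=(4N^2/\varepsilon)^{N+2}$, and set
$$\Gamma_i=\begin{cases}2N^3/m_i&\text{in (N1)},\\ N\xi_i/m_i,\quad \xi=H^{-T}\mathbf1,&\text{in (N2)},\\ \vartheta^{\,i}&\text{in (N3)}.\end{cases}\tag{7}$$
From now on $P$ is the transition matrix of $\dot v=-Gv$.

*Lemma 2:* For the gains (7) there are constants $w_i>0$, independent of the switching and the schedule, such that for all $i$ and $t\ge s$,
$$\sum_{j\ne i}P_{ij}(t,s)w_j\le\varepsilon w_i,\qquad P_{ii}(t,s)\le2e^{-T(s,t)/\varepsilon^2}.\tag{8}$$

*Proof:* **Settings (N1) and (N2).** Note that $m_i\le N/\gamma$. In (N2), $m^TG=\alpha N\mathbf1^T\ge\alpha\gamma m^T$. Hence $m^TP\le e^{-\gamma T}m^T$ and $P_{ii}\le e^{-\gamma T}$.

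In (N1), balance gives $m^TG\ge0$. Cauchy–Schwarz along a path to the leader gives
$$v^THv=\tfrac12\sum_{i,j\ge1}a_{ij}(v_i-v_j)^2+\sum_ia_{i0}v_i^2\ge\frac{v^Tv}{2N^2}.\tag{9}$$
Since $\Gamma_i\ge2N^2\gamma$, the function $V=\sum v_i^2/\Gamma_i$ satisfies $\dot V\le-2\gamma\alpha V$. Again $P_{ii}\le e^{-\gamma T}$.

In both settings $m^TP\le m^T$, so $P_{ij}\le m_j/m_i$. For $l\le k$, let $q(l,k)$ be the supremum of $\sum_{j:h_j=k}P_{ij}(t,s)$ over $t\ge s$ and $h_i\le l$, with $q(0,k)=0$. Fix $i$ with $h_i=l$.

The nodes of depth $k$ in the subtree at $i$ have disjoint subtrees. They therefore contribute at most $\gamma^{l-k}$ to this sum. Let $X$ be the set of the other nodes of depth $k$. The solution $P(t,s)\mathbf1_X$ starts at zero on the subtree at $i$. That subtree hears only itself, the leader and proper ancestors of $i$. By comparison, the $i$th entry is at most $q(l-1,k)$.

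Thus $q(l,k)\le\gamma^{l-k}+q(l-1,k)$, and so $q(l,k)\le2\gamma^{l-k}$. Take $w_i=\gamma^{h_i/2}$. Summing over smaller, equal and larger depths,
$$\sum_{j\ne i}P_{ij}\frac{w_j}{w_i}\le\gamma^{-1/2}+\frac2\gamma+2\sum_{r\ge1}\gamma^{-r/2}\le5\gamma^{-1/2}=\varepsilon .$$

**Setting (N3).** Let $X$ be any set of followers whose gains are constant and at least $\Gamma_*$. Let $P_X$ be the transition matrix for the principal submatrix of $G$ on $X$. We claim that
$$\|P_X(t,s)\|_\infty\le2e^{-c_N\Gamma_*T(s,t)},\qquad c_N=\frac1{4N(2N^2)^N}.\tag{10}$$
Deleting the outages, we may assume $\alpha=1$. Let $2\delta=(2N^2)^{-N}$. Put $v=\mathbf1-(1-\delta)P_X\mathbf1$ on $X$, and $v=1$ at all other nodes, including the leader. Consider the logarithmic potential $V=\sum_{i\in X}\Gamma_i^{-1}\ln v_i$, of Donsker–Varadhan type. It lies in $[-N\ln(1/\delta)/\Gamma_*,0]$, and
$$\dot V=\sum_{i\in X}\sum_{j\ge0}a_{ij}\Big(\frac{v_j}{v_i}-1\Big)\ge v_{\min}^{-1/N}-N^2 .$$
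Indeed, a path of at most $N$ edges leads from a minimizing node out of $X$, and the ratios along it multiply to $1/v_{\min}$.

So $\dot V\ge N^2$ while $v_{\min}\le2\delta$. Therefore $v_{\min}$ reaches $2\delta$ within time $\ln(1/\delta)/(N\Gamma_*)\le2N/\Gamma_*$. From then on $\|P_X\|_\infty\le1-\delta$. Iteration proves (10).

Now let $X=\{j>i\}$, and extend $\bar v=P_X\mathbf1$ by zero. The vector $\bar v+\big(N\Gamma_i\int_s^t\alpha\|\bar v\|_\infty\big)\mathbf1$ is a supersolution starting at $\mathbf1_X$. By (10),
$$\sum_{j>i}P_{ij}\le\frac{2N}{c_N\vartheta}\le(\varepsilon/2)^{N+1}.$$
With $w_i=(2/\varepsilon)^i$, the indices $j<i$ and $j>i$ each contribute at most $\varepsilon w_i/2$ to (8). The second part of (8) follows from (10) applied to all followers, since $c_N\vartheta\ge\varepsilon^{-2}$. ∎

The next lemma takes the place of the eigenvalue decomposition.

*Lemma 3:* If (8) holds, there are locally bounded measurable functions $g_i\ge\alpha/\varepsilon$ such that, in the operator norm induced by $\max_i|v_i|/w_i$,
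$$\Big\|P(t,s)-\operatorname{diag}\big(e^{-\int_s^tg_i}\big)\Big\|\le7\varepsilon\qquad\text{for all }t\ge s.$$

*Proof:* Fix $i$ and write $\pi=P_{ii}$. By (8), $P_{ji}\le\varepsilon w_j/w_i$ for $j\neq i$. Hence, for $s\le r\le t$,
$$0\le\pi(t,s)-\pi(t,r)\pi(r,s)=\sum_{j\ne i}P_{ij}(t,r)P_{ji}(r,s)\le\varepsilon^2.\tag{11}$$
Let $t_0=0$, and let $t_{k+1}\le\infty$ be the first time at which $\pi(t,t_k)=\varepsilon$. These times do not accumulate, because $G$ is locally bounded. On $[t_k,t_{k+1}]$ put
$$q(t)=\min_{t_k\le r\le t}\pi(r,t_k)\ge\varepsilon,\qquad g^0=-\dot q/q\ge0,$$
and define $\pi^0(t,s)=\exp(-\int_s^tg^0)$.

By (11), $q(t)\le\pi(t,t_k)\le q(t)+\varepsilon^2$. If $s$ and $t$ lie in the same interval, (11) then gives $|\pi(t,s)q(s)-q(t)|\le2\varepsilon^2$, so $|\pi-\pi^0|\le2\varepsilon$. If they lie in adjacent intervals, splitting at the common endpoint gives $|\pi-\pi^0|\le4\varepsilon+\varepsilon^2$. If $[s,t]$ contains a whole interval, both numbers lie in $[0,\varepsilon+2\varepsilon^2]$. In all cases $|\pi-\pi^0|\le5\varepsilon$.

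Set $g_i=g^0+\alpha/\varepsilon$. Then
$$|\pi-\pi^0e^{-T/\varepsilon}|\le5\varepsilon+2e^{-T/\varepsilon^2}T/\varepsilon\le6\varepsilon.$$
The off-diagonal part of $P$ adds at most $\varepsilon$. ∎

**Theorem 1:** Suppose that Assumptions 1–3 hold.

(i) Let the single follower have the growth pair $(a,b)$ on $\mathcal A$, and let $\eta>0$. There is $\varepsilon>0$, independent of $N$ and $U$, such that in each of (N1)–(N3) the gains (7) give
$$|e(t)|\le C_1e^{\Lambda(s,t)}|e(s)|+C_1\int_s^te^{\Lambda(r,t)}|\Psi(r)|\,dr,\tag{12}$$
where $\Lambda(s,t)=(a+\eta)(t-s)-bT(s,t)$. The constant $C_1$ is the same for all solutions, all $\alpha\in\mathcal A$ and all admissible switchings. In particular, if $\mathcal A$ contains all schedules, the protocol tolerates every rate $\rho$ with $b\rho>a+\eta$.

(ii) Conversely, suppose that $\mathcal A$ contains every schedule that dominates one of its members. If some gains satisfy (12) in (N1) for some $N$ and $U$, then the single follower has the growth pair $(a+\eta,b)$ on $\mathcal A$.

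Taking $b=0$, uniform exponential tracking on such an $\mathcal A$ is achievable in (N1) if and only if (6) holds with some $a<0$. This criterion does not involve the network.

*Proof:* (i) Take $\varepsilon\le\min\{1/7,1/\kappa\}$ and use the norm $\|e\|=\max_i|e_i|/w_i$. With $g_i$ from Lemma 3, put
$$\Phi=I\otimes\Pi+P\otimes D,\qquad\bar\Phi=I\otimes\Pi+\operatorname{diag}\big(e^{-\int g_i}\big)\otimes D.$$
These are the transition matrices of the coupling terms in (4) and in $N$ separate copies of (5). They satisfy $\|\bar\Phi\|\le1$, $\|\Phi-\bar\Phi\|\le7\varepsilon$ and $\|\Phi\|\le2$.

Let $\bar e_i$ solve (5) with gain $g_i$ and $\bar e_i(s)=e_i(s)$. Write $\omega_i=\bar GC\Psi_i$, and let $\varphi$ act blockwise. Variation of constants gives
$$e-\bar e=(\Phi-\bar\Phi)e(s)+\int_s^t\Big[\Phi\big(\varphi(e)-\varphi(\bar e)+\omega\big)+(\Phi-\bar\Phi)\varphi(\bar e)\Big]dr .$$
Each $\bar e_i$ obeys (6). For $t\le s+L$, Gronwall's inequality yields
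$$\|e(t)-\bar e(t)\|\le e^{2\ell L}\Big[7\varepsilon\big(1+\ell LC_0e^{|a|L}\big)\|e(s)\|+2\int_s^t\|\omega\|\Big].$$
Choose $L$ with $e^{\eta L}\ge2C_0$. Then decrease $\varepsilon$ until the coefficient of $\|e(s)\|$ is at most $e^{-(|a|+b)L}$. Neither choice involves the network. For $t\le s+L$ we obtain
$$\|e(t)\|\le2C_0e^{a(t-s)-bT(s,t)}\|e(s)\|+2e^{2\ell L}\int_s^t\|\omega\|.$$
At $t=s+L$ the first coefficient is at most $e^{\Lambda(s,t)}$. Since $\Lambda$ is additive, iteration gives (12). The statement on rates follows from Assumption 3 and $x_i-x_0=e_i-\Psi_i$.

(ii) Let all followers hear only the leader, with $\Psi=0$ and $e_j=0$ for $j\ne1$. Then $e_1$ solves (5) with $g=\alpha\Gamma_1a_{10}$. Put $\kappa=\Gamma_1$.

Every piecewise constant $g\ge\kappa\alpha$ with values in $\{0\}\cup[\kappa,\infty)$ is realized in this way by the schedule $\mathbf1_{g>0}\ge\alpha$. Passing to this schedule can only decrease $\Lambda$, so the required bound holds for such $g$. On a compact interval, any bounded measurable $g\ge\kappa\alpha$ is a weak-$*$ limit of a bounded sequence of such functions: approximate by step functions and pulse-width modulate the values below $\kappa$. The solutions of (5) converge uniformly, and the bound passes to the limit. ∎

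Next, suppose that followers may also hear each other while $\alpha=0$, as in the three-interval mode of [1]. During such intervals the factor $\alpha$ is dropped from (3), the topology lies on $U$, and all $a_{i0}$ vanish. In (N1) this topology may be any balanced one. In (N2) it is arbitrary, and $\xi$ in (7) is taken to be a nonnegative left null vector of $H$, so some gains may vanish.

**Corollary 1:** In (N1) and (N2), Theorem 1(i) holds for this mode with the same $\varepsilon$, where $T$ counts only normal communication.

*Proof:* In the added intervals $m^TG=0$, and in (N1) also $v^THv\ge0$. The proof of Lemma 2 therefore applies. Lemma 3 and Theorem 1(i) use only Lemma 1 and (8). ∎

A growth pair can be certified with any norm $\nu$. Let $\mu_\nu$ be its matrix measure.

*Lemma 4:* Let $a\ge0$ and $p>0$. Suppose that $\nu(\Pi x)\le\nu(x)$ for all $x$, and that every Jacobian $J=A+f'(x)$ satisfies
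$$\mu_\nu(J)\le a,\qquad\mu_\nu(\Pi J|_{\ker K})\le-p.$$
Then for every $a'>a$ the single follower has the growth pair $(a',a+p)$ on all schedules. Hence every rate $\rho>a/(a+p)$ is tolerated by gains of the form (7).

*Proof:* Write $\varphi=J(t)x$, where $J(t)$ is an average of Jacobians and obeys the same bounds. Also $\mu_\nu(-D)\le0$, since $I-\tau D=(1-\tau)I+\tau\Pi$. For $0<\eta\le1$ let $V=\max\{V_1,V_2\}$, where
$$V_1=\nu(x)+\eta\nu(Dx),\qquad V_2=(1+\eta^2)\nu(\Pi x).$$
Almost everywhere, $\dot V$ is the derivative of a branch attaining the maximum. Below, $c$ is independent of $\eta$ and $g$.

If $V_2\ge V_1$, then $\nu(Dx)\le\eta\nu(\Pi x)$, so $\dot V_2\le(-p+c\eta)V_2$.

If $V_1\ge V_2$, then $\eta^2\nu(\Pi x)\le2\nu(Dx)$, so $V_1\le4\nu(Dx)/\eta^2$. Consequently $\dot V_1\le(a+c\eta-g\eta^3/4)V_1$.

With $\kappa=4(a+p)/\eta^3$, both cases give $\dot V\le(a+c\eta-(a+p)\alpha)V$. ∎

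For instance, suppose that $Q\succ0$ satisfies $J^TQ+QJ\preceq2aQ$ and $J^TQ+QJ-\theta QBB^TQ\preceq-2pQ$ for some $\theta$ and all Jacobians. Lemma 4 applies with $\nu(x)^2=x^TQx$ and $K=(B^TQB)^{-1}B^TQ$. Thus the usual LMI rate condition holds under arbitrary directed switching, with no dwell time. Other norms can do strictly better.

### B. The Necessary Heterogeneity

Consider the agents with $x=(z,\sigma)^T$, $f=0$ and
$$A=\begin{pmatrix}-p&\beta\\-\beta&d\end{pmatrix},\quad B=K^T=\begin{pmatrix}0\\1\end{pmatrix},\qquad d>p>0,\ \beta>0,\tag{13}$$
with any observer satisfying Assumption 3. Define $\rho_j=\lambda_j/(\lambda_j+p)$, where
$$\lambda_1=\sup_{t>0}\frac{\ln|(e^{tA})_{11}|}{t},\qquad\lambda_2=d,\qquad\lambda_3=\frac{d-p+\sqrt{(d+p)^2+4\beta^2}}2 .$$

Then $0<\rho_1<\rho_2<\rho_3<1$. To see this, note that both eigenvalues of $A$ occur in $(e^{tA})_{11}$, so $\lambda_1$ is at least the spectral abscissa, which is positive. The identity $x^TAx=d|x|^2-(d+p)z^2$ shows that the abscissa is below $d$, and so is the quotient defining $\lambda_1$ at each $t>0$. That quotient tends to $-p$ as $t\to0$, and its upper limit at infinity is the abscissa. Hence $\lambda_1<d$. The inequality $d<\lambda_3$ is immediate.

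**Theorem 2:** Consider (13) in setting (N1), with any link graph $U$.

(i) No gains tolerate a rate $\rho<\rho_1$. Every rate $\rho>\rho_1$ is tolerated by some gains, and every rate $\rho>\rho_2$ by equal gains.

(ii) For $\rho_1<\rho<\rho_2$ there are $c_1,c_2>0$, depending only on $A$ and $\rho$, such that the infimum $S_*$ of the spreads of gains tolerating $\rho$ satisfies
$$N^{-1}e^{c_1\operatorname{td}(U)}\le S_*\le Ne^{c_2\operatorname{td}(U)}.$$
The lower bound holds even if all links between followers are undirected.

**Theorem 3:** Consider (13) in setting (N3). Every rate $\rho>\rho_3$ is tolerated by equal gains. For $\rho_1<\rho<\rho_3$ there is $c_3>0$ such that, for large $N$,
$$c_3N^2\ln N\le\ln S_*\le(2+o(1))N^2\ln N .$$

The lower bounds are proved with $\Psi=0$. They start from an ideal system of $k$ followers, with state $(z,\sigma)\in\mathbb R^k\times\mathbb R^k$. A *pattern* is a finite sequence of the following moves:

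- an *outage* of length $h$, which applies $e^{hA}$ to each follower;
- an instantaneous *mixing* $\sigma\mapsto R\sigma$;
- a *lock* of length $\tau$, which maps $(z,\sigma)$ to $(e^{-p\tau}z,0)$.

The *duty* of a pattern is its lock time divided by its total time. A lock models strong communication with the leader, since $e^{\tau(A-gD)}\to e^{-p\tau}\Pi$ as $g\to\infty$.

*Lemma 5:* In each of the following cases there is, for some $k$, a pattern with duty above $\rho$ and spectral radius above $1$:

(a) $\rho<\rho_1$, with $k=1$ and no mixing;

(b) $\rho<\rho_2$, where each mixing replaces the entries in a subset by their mean;

(c) $\rho<\rho_3$, where each mixing is a copy $\sigma_i\leftarrow\sigma_j$.

*Proof:* Part (a) follows from the definition of $\lambda_1$, using one outage and one lock.

For (b) and (c), we find a lock-free sequence of some length $h$. Let $W$ be the map it induces on a subspace, or a quotient of one, that is also preserved by $\Pi$. We require that $W$ have a simple, strictly dominant eigenvalue of modulus $e^{ah}$ with $a/(a+p)>\rho$, whose spectral projector $Q$ satisfies $\operatorname{tr}(\Pi Q)\ne0$.

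This suffices. Choose $0<a'<a$ with $a'/(a'+p)>\rho$. Then $W^L$ followed by a lock of length $a'hL/p$ has duty $a'/(a'+p)$, and its trace is unbounded as $L\to\infty$.

(b) We use counterflow heat exchange [12]. Take two groups of $r$ followers. For $(i,j)$ in lexicographic order, average member $i$ of the first group with member $j$ of the second. Then average within each group. This maps $\sigma=(\mathbf1,-\mathbf1)$ to $(2q_r-1)\sigma$, where $q_r$ is the fraction of the first group's content that ends in the first group.

Content starting at member $i$ performs a fair random walk from $(i,1)$, each step increasing one coordinate. It ends in the first group exactly when the second coordinate passes $r$ first. For fixed $\eta>0$, this has probability tending to zero uniformly in $i\ge\eta r$. Hence $q_r\to0$.

Consider states that are constant on each group and opposite between the groups. On them, an outage followed by the exchange is $W=\operatorname{diag}(1,2q_r-1)e^{hA}$. For small $h$, the limit $\operatorname{diag}(1,-1)e^{hA}$ has eigenvalues $1-ph+O(h^2)$ and $-1-dh+O(h^2)$. Its off-diagonal entries are nonzero, so $Q_{11}\ne0$. Take $h$ small and then $r$ large.

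(c) Take followers $1,\dots,r$ with $r\ge3$, mirror followers carrying the opposite states, and two spares. At the start of step $l$, let $\sigma_l=-v$ and $\sigma_j=v$ for the other $j\le r$. Apply an outage of length $h/r$. Copy $\sigma_l$ and its mirror value into the spares. From the spares, write the configuration for step $l+1$ modulo $r$, with $-\sigma_l$ as the new value of $v$.

The spares are overwritten before they are read, so they can be factored out. On $(z_1,\dots,z_r,v)$, the $r$ steps give $W=I+hZ+O(h^2)$, where $Z$ is the matrix of
$$\dot z_j=-pz_j+\beta(1-2/r)v,\qquad\dot v=\frac\beta r\sum_jz_j+d\,v .$$
This matrix is irreducible with nonnegative off-diagonal entries. Its Perron projector is positive, and its Perron root tends to $\lambda_3$ as $r\to\infty$. Take $r$ large and then $h$ small. ∎

The next lemma uses region growing, in the spirit of [13].

*Lemma 6:* Give the nodes of $U$ masses $m_i>0$, and let $C_2\ge1$. Suppose that every rooted subtree of $U$ has mass at most $C_2$ times that of its heaviest path from the root. Then
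$$\operatorname{td}(U)\le3C_2\Big(1+6C_2\ln\frac{m(U)}{\min_im_i}\Big).$$

*Proof:* Let $X$ be a connected set of nodes. Put $\delta=1/(6C_2)$ and $R=\delta m(X)$. We delete at most $3C_2$ nodes so that every remaining component has mass at most $(1-\delta)m(X)$. If some node has mass above $R$, delete it.

Otherwise fix a root in $X$. Let $\tau_u$ be the least mass of a path in $X$ from the root to $u$, including both ends. Applied to a shortest-path tree, the hypothesis shows that $\{\tau_u\le3R\}$ has mass at most $3C_2R=m(X)/2$.

Let $Y_r=\{u:\tau_u-m_u<r\le\tau_u\}$. Then $\int_R^{2R}|Y_r|\,dr\le3C_2R$, so $|Y_r|\le3C_2$ for some $r\in[R,2R]$. Deleting $Y_r$ leaves the sets $\{\tau_u<r\}$ and $\{\tau_u-m_u\ge r\}$, with no edge between them. The first has mass at most $m(X)/2$. The second omits mass at least $r\geq R$, namely an initial part of a shortest path to a node with $\tau_u>3R$.

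Arrange the deleted nodes in a chain and repeat in each component. This builds an elimination forest in at most $1+\delta^{-1}\ln(m(U)/\min m_i)$ rounds. ∎

*Proof of Theorem 2:* **Upper bounds.** For $a>\lambda_1$, let
$$\nu(x)=\sup_{t\ge0}e^{-at}|(e^{tA}x)_1|.$$
This is a norm with $\mu_\nu(A)\le a$ and $\nu(\Pi x)=|z|\le\nu(x)$. Moreover $\Pi A=-p$ on $\ker K$. By Lemma 4, every $\rho>\rho_1$ is tolerated by gains (7), with $\varepsilon$ depending only on $A$ and $\rho$. In (N1) their spread is at most $N\gamma^{\operatorname{td}(U)-1}$.

For equal gains of size at least $2N^2(d+p)$, (9) shows that $V=|z|^2+|\sigma|^2$ satisfies $\dot V\le2(d-(d+p)\alpha)V$ when $\Psi=0$. By linearity and Assumption 3, every $\rho>\rho_2$ is tolerated.

**Lower bounds.** Fix any gains, and now put $m_i=1/\Gamma_i$. As a weight $\theta$ tends to infinity, the following maps are limits of admissible communication intervals.

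- A lock: give all leader links weight $\theta$.
- Setting $\sigma=0$ on a set: for time $\theta^{-1/2}$, give its leader links weight $\theta$ and all other leader links weight $1$.
- Replacing $\sigma$ on a connected set by its $m$-weighted mean: for time $\theta^{-1/2}$, give its undirected edges weight $\theta$ and all leader links weight $1$.

If a product of these maps and outages has spectral radius above $1$, the same holds for some finite $\theta$. Periodic repetition then destroys tracking, and the short intervals only increase the duty. Lemma 5(a) therefore excludes $\rho<\rho_1$.

Let $\rho<\rho_2$, and fix a pattern on $k$ followers from Lemma 5(b). Suppose that $U$ has a rooted subtree of mass $M>C_2r$, where $r$ is the mass of its heaviest path from the root. List its nodes in depth-first preorder. Cut the list into $k$ consecutive segments, each of mass within $r$ of $M/k$.

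Let $Y$ be the union of the paths from the root to the first nodes of the segments, and let $X_l$ be segment $l$ minus $Y$. Then $m(Y)\le kr$ and $|m(X_l)-M/k|\le(k+1)r$. The parent of any node of $X_l$ lies in $X_l\cup Y$. So $Y$ together with any family of the $X_l$ is connected.

To imitate averaging over an index set $\mathcal I$, first set $\sigma=0$ on $Y$, and then average over $Y\cup\bigcup_{l\in\mathcal I}X_l$. Under these composite maps, outages and locks, the nodes of $\bigcup_lX_l$ evolve autonomously. States constant on each $X_l$ remain so, and the new common value is
$$\frac{\sum_{l\in\mathcal I}m(X_l)\sigma_l}{m(Y)+\sum_{l\in\mathcal I}m(X_l)}.$$
This tends to the ordinary mean as $C_2\to\infty$, uniformly in $U$ and $\Gamma$. For a large $C_2$ depending only on the pattern, tracking therefore fails.

So gains that tolerate $\rho$ satisfy the hypothesis of Lemma 6. Since $m(U)/\min m_i\le NS$ and $NS\ge2$, we obtain $c_1\operatorname{td}(U)\le\ln(NS)$. ∎

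*Proof of Theorem 3:* **Upper bounds.** The bound on $S_*$ follows from (7) and the norm used in the preceding proof.

For equal gains $\Gamma_*$ and $0<\eta<1$, (10) and $\|P\|_\infty\le1$ give $\|P\|_\infty\le2^\eta e^{-\kappa T}$, where $\kappa=\eta c_N\Gamma_*$. By variation of constants, $(\|z\|_\infty,\|\sigma\|_\infty)$ is dominated, when $\Psi=0$, by a solution of (5) with $g=\kappa\alpha$ and system matrix
$$\begin{pmatrix}-p&\beta\\2^\eta\beta&2^\eta d\end{pmatrix}.$$
Apply Lemma 4 with the $\ell^1$ norm weighted by the left Perron vector. The Perron root tends to $\lambda_3$ as $\eta\to0$. Thus large equal gains tolerate any given $\rho>\rho_3$.

**Lower bound.** Fix a pattern on $k$ followers from Lemma 5(c). Suppose that along a sequence $N\to\infty$ there are gains tolerating $\rho$ with $\ln S=o(N^2\ln N)$.

Among the $\lfloor N/2\rfloor$ smallest gains, some $k$ consecutive ones lie in an interval $[\Gamma_*,\Gamma^*]$ with $\ln(\Gamma^*/\Gamma_*)=o(N\ln N)$. Call their owners *anchors*. Using followers from the other half, extend the anchors to disjoint clusters of size $M=\lfloor N/(2k)\rfloor$. All gains in the clusters are at least $\Gamma_*$. Followers outside the clusters always hear only the leader.

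*Step 1: a cluster can store a value.* Number its nodes $1,\dots,M$, with the anchor first, and let $M+1$ denote the leader. In a *trap*, node $l$ hears $l+1$ and $1,\dots,l-1$. Digraphs of this kind are used for extremal random walks in [14].

Put $\eta_1=0$ and $\eta_l=(l-2)!/(M-1)!$ for $2\le l\le M+1$. Then
$$l\eta_l\ge\eta_{l+1}+\sum_{j<l}\eta_j\qquad(2\le l\le M).$$
Hence $\eta_l+t\Gamma^*\eta_2$ is a supersolution for $\mathbf1-P(t)\mathbf1$, whose value at the leader is $1$. Here $P(t)$ is the transition matrix of the trap. With $t_*=N/\Gamma_*$,
$$\|\mathbf1-P(t)\mathbf1\|_\infty\le\frac1{M-1}+\frac{N\Gamma^*/\Gamma_*}{(M-1)!}=o(1)\qquad(t\le t_*).\tag{14}$$

Let $P^\circ(t)$ be the stochastic transition matrix obtained by removing the leader link. Since $P\le P^\circ$, (14) also bounds $\|P-P^\circ\|_\infty$. Every other node hears the anchor, so under $P^\circ$ the oscillation $\max\sigma-\min\sigma$ decays at rate at least $\Gamma_*$. If $\pi$ is the stationary probability row vector of $P^\circ$, it follows that
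$$\|P(t)-\mathbf1\pi\|_\infty=o(1)\qquad\text{uniformly for }t_*/2\le t\le t_*.\tag{15}$$

*Step 2: $t_*\to0$.* By Perron–Frobenius and (14), the matrix $\Gamma H$ of a trap has a real eigenvalue $\mu$ with $e^{-\mu t_*}\ge1-o(1)$. Tracking under permanent communication forces $A-\mu D$ to be Hurwitz, so $\mu>d-p>0$. Hence $t_*\to0$ and $\Gamma_*\to\infty$.

*Step 3: realizing the pattern.* Let $E$ replicate a vector of $\mathbb R^k$ over the clusters, and let $F$ take the $\pi$-mean of each cluster. Then $FE=I$ and $\|E\|_\infty=\|F\|_\infty=1$.

For a copy $R:\sigma_i\leftarrow\sigma_j$, let every node of cluster $i$ hear only the anchor of cluster $j$ for time $t_*$, while the other clusters are traps. This topology is rooted. By (15) and $\Gamma_*t_*=N$, the coupling acts on $\sigma$ as $ERF+o(1)$. The effect of $A$ is $O(t_*)=o(1)$. A lock is realized up to $o(1)$ by letting all followers hear only the leader.

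Let $W$ be the matrix of the whole pattern. Let $W_0$ be the $2\times2$ matrix of the same sequence with each mixing replaced by $\sigma\mapsto0$. In the maximum norm, the period map on the clusters is
$$(E\otimes I)W(F\otimes I)+(I-EF)\otimes W_0+o(1).$$
Take a small circle outside the closed unit disc that surrounds an unstable eigenvalue of $W$ and avoids the spectra of $W$ and $W_0$. On it, the resolvent of the main term is
$$(E\otimes I)(\zeta-W)^{-1}(F\otimes I)+(I-EF)\otimes(\zeta-W_0)^{-1},$$
which is bounded independently of $N$. For large $N$, the period map therefore has an eigenvalue inside this circle. Its schedule has duty above $\rho$, a contradiction. ∎

## IV. Numerical Examples

The following examples evaluate the formulas above.

*Example 1:* Take the weakly unstable oscillator (13) with $p=1$, $d=1.1$ and $\beta=100$. With $c=d+p$ and $\omega^2=\beta^2-c^2/4$,
$$(e^{tA})_{11}=e^{0.05t}\Big(\cos\omega t-\frac c{2\omega}\sin\omega t\Big).$$
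The bracket has modulus at most $1$ for $\omega t\le\pi/2$, and at most $e^{c^2/(8\omega^2)}$ for all $t$. Hence $0.05\le\lambda_1\le0.05+c^2/(4\pi\omega)<0.0536$. Theorems 2 and 3 give the following thresholds.

| Gains and topologies | Threshold rate |
|---|---|
| Best constant gains in (N1), any $U$ | $0.047<\rho_1<0.051$ |
| Equal gains in (N1), complete $U$, $N\to\infty$ | $\rho_2\approx0.524$ |
| Equal gains in (N3), $N\to\infty$ | $\rho_3\approx0.990$ |

For small $\varepsilon$, the gains (7) tolerate rate $0.051$ in all three settings and for every $N$.

*Example 2:* For a path of seven followers, (7) in (N1) gives gains proportional to
$$(\gamma^2,\ \gamma/3,\ \gamma^2,\ 1/7,\ \gamma^2,\ \gamma/3,\ \gamma^2).$$
Nodes that separate the graph receive small gains. Trees have tree-depth $O(\ln N)$, square grids $\Theta(\sqrt N)$, and complete graphs $N$. For the agent of Example 1 at rate $0.1$ in (N1), polynomial spread therefore suffices on trees. The least spread is $e^{\Theta(\sqrt N)}$ on square grids and $e^{\Theta(N)}$ on complete graphs.

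## V. Conclusions

For Lipschitz agents with convergent observers and $KB=I$, heterogeneous gains give an arbitrarily switching rooted network the communication rate of one follower with arbitrary large gain. For weighted balanced topologies, no constant gains yield better uniform exponents. For the second-order family (13), the necessary spread has been determined up to constants in the exponent and a factor $N$.

The results concern protocols of the form (3) with a given $K$. The gains and the overshoot constant $C_1$ can grow with the network. Lower bounds for topology-dependent gains, and the case of singular $KB$, are not settled here.

## References

[1] Y. Zhang, Y. Jiang and S. Wang, "Observer-based coordinated tracking control for nonlinear multi-agent systems with intermittent communication under heterogeneous coupling framework," arXiv:2206.14562, 2022.

[2] G. Wen, Z. Duan, W. Ren and G. Chen, "Distributed consensus of multi-agent systems with general linear node dynamics and intermittent communications," *Int. J. Robust Nonlinear Control*, vol. 24, 2014.

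[3] G. Wen, Z. Duan, G. Chen and W. Yu, "Consensus tracking of multi-agent systems with Lipschitz-type node dynamics and switching topologies," *IEEE Trans. Circuits Syst. I*, vol. 61, 2014.

[4] Y. Chen, T. Liu and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[5] H. Xu, B. Wang, S. Liu, C. Shen, X. Meng and G. Wen, "A network transformation mapping approach to synchronization of multi-agent systems with disconnected switching topologies," arXiv:2604.23203, 2026.

[6] Y. Chitour and M. Sigalotti, "On the stabilization of persistently excited linear systems," *SIAM J. Control Optim.*, vol. 48, 2010.

[7] L. M. Pecora and T. L. Carroll, "Master stability functions for synchronized coupled systems," *Phys. Rev. Lett.*, vol. 80, 1998.

[8] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

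[9] S. Roy, A. Saberi and P. Petite, "Scaling: a canonical design problem for networks," *Proc. American Control Conf.*, 2006.

[10] J. Nešetřil and P. Ossona de Mendez, *Sparsity: Graphs, Structures, and Algorithms*. Springer, 2012.

[11] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[12] E. G. Mishchenko and P. F. Pshenichka, "Reversible temperature exchange upon thermal contact," *Amer. J. Phys.*, vol. 85, 2017.

[13] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, vol. 46, 1999.

[14] S. Aksoy, F. Chung and X. Peng, "Extreme values of the stationary distribution of random walks on directed graphs," *Adv. Appl. Math.*, vol. 81, 2016.
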